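# A Short Proof of the Stability Theorem for Subgraph Reasoning Models in Inductive Knowledge Graph Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph reasoning models complete a knowledge graph by scoring the subgraph around each candidate triplet. Hwang, Lee and Whang (2025) bounded the Lipschitz constant of these models with respect to the Relational Tree Mover's Distance. Their proof unrolls the network and counts paths, once for each of two architectures. We give a proof by a single induction over the layers. We record the level weights of a tree distance as the coefficients of a polynomial and observe that the distance is superadditive in that polynomial. Each layer then acts as multiplication by $1+z$. The proof uses no external result, loses nothing in the constants, and covers both architectures and all positive weights at once. It also locates one denominator in the published statement that must be corrected when entity sets are padded minimally. As a supplement, we give a direct proof of the accompanying PAC-Bayesian bound and show that the published bound on the risk discrepancy needs an additional label term.

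## 1. Introduction

A knowledge graph (KG) stores facts as triplets, and knowledge graph completion (KGC) asks which unrecorded triplets are true. In the inductive setting, a model must handle entities that it has never seen. Subgraph reasoning models such as GraIL (Teru et al., 2020), NBFNet (Zhu et al., 2021) and RED-GNN (Zhang & Yao, 2022) do so by passing messages on a subgraph around the triplet.

Hwang, Lee and Whang (2025), henceforth HLW, describe these models as Subgraph Message-Passing Neural Networks (SMPNNs) and compare subgraphs by the Relational Tree Mover's Distance (RTMD). Their main technical result, Theorem 4.5, bounds the Lipschitz constant of an SMPNN by a product of per-layer constants. It supplies the stability on which their generalization analysis rests, and it is the theorem we reprove.

The published proof takes several pages. It fixes a consistent family of transportation plans and expands all $L$ layers into nested sums. It counts the paths to each leaf, treats the relation penalties by further binomial sums, and then repeats the computation for the second history function. Short inductive proofs exist for related distances, but they do not give HLW's constant. The obstacle is that the weights suited to $l$ layers are not the weights of the depth-$l$ distance inside RTMD.

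We remove this obstacle by letting the weights change during the induction. For a polynomial $p$, let $H[p]$ be the tree distance that weights level $k$ by the coefficient of $z^k$. Transport between neighborhoods turns $H[p]$ into $H[zp]$. Since a sum of minima is at most the minimum of the sum,

$$H[p]+H[zp]\le H[(1+z)p].$$

This inequality is the induction step. The contributions are as follows.

- We prove the stability theorem without unrolling, path counting, coordination of plans across layers, or a case distinction (Theorem 4.4). The whole proof is Appendix A.
- The same proof covers all positive weights and all history functions. It shows that HLW's factor $L+1$ comes only from their second choice of weights.
- We state the padding conventions on which the theorem depends and show by examples that they cannot simply be omitted (Appendix B).
- We shorten the proof of HLW's PAC-Bayesian bound and correct their discrepancy bound (Section 5).

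## 2. Related Work

**Stability by Unrolling.** Chuang & Jegelka (2022) introduced the Tree Mover's Distance with blank-tree padding. They found that weights from Pascal's triangle give a product-form Lipschitz constant for GIN. HLW extend this result to relations, queries and general message functions. Vasileiou et al. (2024) work with bijections between padded forests and follow a bijection level by level, and Vasileiou et al. (2025) extend that framework to link prediction. The binomial weights are thus due to Chuang and Jegelka. Our one-layer and readout estimates, which just combine the hypotheses, are essentially HLW's. We replace everything between those two estimates.

**Stability by Induction.** Böker et al. (2023) and Rauchwerger et al. (2025) use induction over layers for iterated transport metrics. The argument closest to ours is that of Davidson & Dym (2025), whose induction uses the fact that the tree distance grows with depth. Applied directly here, that step costs a factor $1+1/w(l)$ in layer $l$. For the Pascal weights the total is $(L+1)^L/L!$, where the theorem requires $1$. The related bound of Maskey et al. (2026) carries a factor $2^L$. We keep the form of this induction but use superadditivity in the weights, which avoids the loss. Concavity of an optimal transport value in its cost is standard, although we are not aware of its earlier use for this purpose.

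**Generalization Bounds.** HLW combine a PAC-Bayesian bound for stochastic classifiers (Ma et al., 2021) with the perturbation argument of Neyshabur et al. (2018). Our version uses the exponential moment of Ma et al. and the older idea of measuring a set of classifiers by its prior mass (McAllester, 1999). The label term in our discrepancy bound corresponds to the label smoothness assumptions of Ma et al. (2021) and Maskey et al. (2026).

## 3. Subgraph Reasoning for Inductive KGC

The definitions in this section and the next are HLW's, in shorter notation.

### 3.1. Knowledge Graphs and Subgraphs

Write $G=(\mathcal V,\mathcal R,\mathcal F\cup\mathcal T)$ for a finite KG with entities $\mathcal V$, relations $\mathcal R$, known triplets $\mathcal F$ and target triplets $\mathcal T$. A training graph $G_{\rm tr}$ and an inference graph $G_{\rm inf}$ share $\mathcal R$. Let $d_{\max}$ be their maximum degree, and let $N=\max(|\mathcal V_{\rm tr}|,|\mathcal V_{\rm inf}|)$.

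For each target $(h,q,t)$, a fixed extractor returns a subgraph $S$. It has entities $\mathcal V_S\subseteq\mathcal V$ including $h$ and $t$, triplets $\mathcal E_S\subseteq\mathcal F$, and initial vectors $\mathrm{INIT}_S(v)$. The neighbor multiset of $v$ is $\mathcal N_S(v)=\{\!\{(r,u):(u,r,v)\in\mathcal E_S\}\!\}$.

### 3.2. Subgraph Message-Passing Neural Networks

**Definition 3.1 (SMPNN).** An SMPNN $f$ with $L$ layers starts from $\mathbf x^{(0)}(v)=\mathrm{INIT}_S(v)$ and computes

$$
\begin{aligned}
\mathcal M^{(l)}(v)&=\{\!\{\mathrm{MSG}^{(l)}(\mathbf x^{(l-1)}(u),\mathbf x^{(l-1)}(v),r,q):(r,u)\in\mathcal N_S(v)\}\!\},\\
\mathbf x^{(l)}(v)&=\mathrm{UPD}^{(l)}\big(\mathbf x^{(\theta(l))}(v),\mathrm{AGG}^{(l)}(\mathcal M^{(l)}(v))\big),\\
f(S)&=\mathrm{RD}\big(\mathbf x^{(L)}(h),\mathbf x^{(L)}(t),\mathrm{GRD}(\{\!\{\mathbf x^{(L)}(u):u\in\mathcal V_S\}\!\}),q\big).
\end{aligned}
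$$

HLW take the history function to be $\theta(l)=l-1$ or $\theta(l)=0$. We only need $0\le\theta(l)<l$.

## 4. Stability of Subgraph Reasoning Models

Fix two extracted subgraphs $S_1,S_2$ with targets $(h_i,q_i,t_i)$. All norms are Euclidean.

### 4.1. Optimal Transport

A *plan* between multisets $\mathcal A,\mathcal B$ of equal size $m$ is a nonnegative $m\times m$ matrix $P$ whose rows and columns each sum to $1$. Its total mass is $m$. For a cost $\phi$, put

$$\mathrm{OT}_\phi(\mathcal A,\mathcal B)=\min_P\sum_{a\in\mathcal A,\,b\in\mathcal B}P[a,b]\,\phi(a,b),$$

with value $0$ if $m=0$.

### 4.2. Relational Tree Mover's Distance

Add two virtual relations $r_{\rm root},r_{\rm blank}$ and a blank entity $\bot$. The blank has a fixed initial vector and no neighbors, and its embeddings are given by Definition 3.1.

An *entry* of $S_i$ is a pair $a=(r,u)$ of a real or virtual relation and an entity $u\in\mathcal V_{S_i}\cup\{\bot\}$. It inherits the embeddings $\mathbf x^{(l)}(a)$ and the neighbors $\mathcal N(a)$ of $u$. We identify a real entity $v$ with $(r_{\rm root},v)$. To *pad* a multiset is to add copies of $(r_{\rm blank},\bot)$.

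A *cost* is a nonnegative function of an entry $a$ of $S_1$ and an entry $b$ of $S_2$. For a cost $\phi$, define

$$(W\phi)(a,b)=\mathrm{OT}_\phi(\mathcal N(a),\mathcal N(b)),$$

where the smaller multiset is padded to the size of the larger. For entries with relations $r$ and $r'$, put

$$\pi(a,b)=\frac{\mathbb 1[r\ne r']+\mathbb 1[q_1\ne q_2]}{|\mathcal R|^2},\qquad c(a,b)=\|\mathbf x^{(0)}(a)-\mathbf x^{(0)}(b)\|+\pi(a,b).$$

**Definition 4.1 (Relational Tree Distance).** For positive weights $w(1),\dots,w(L)$,

$$\mathrm{RTD}_0=c,\qquad \mathrm{RTD}_l=c+w(l)\,W\,\mathrm{RTD}_{l-1}.$$

Thus $\mathrm{RTD}_l(a,b)$ is HLW's distance between the depth-$l$ computation trees of $a$ and $b$.

**Definition 4.2 (RTMD).** With $\mathcal V_{S_1}$ and $\mathcal V_{S_2}$ padded to a common size $n$,

$$\mathrm{RTMD}(S_1,S_2)=\mathrm{RTD}_L(h_1,h_2)+\mathrm{RTD}_L(t_1,t_2)+\mathrm{OT}_{\mathrm{RTD}_L}(\mathcal V_{S_1},\mathcal V_{S_2}).$$

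HLW's definition does not specify $n$, so we allow any $n\ge\max(|\mathcal V_{S_1}|,|\mathcal V_{S_2}|)$. We call the case of equality *minimal padding*.

### 4.3. Stability of SMPNNs

**Definition 4.3 (Lipschitz Components).** An SMPNN has Lipschitz components if there are nonnegative constants, depending on the layer, such that

$$
\begin{aligned}
\|\mathrm{MSG}(\mathbf a_1,\mathbf a_2,r,q)-\mathrm{MSG}(\mathbf b_1,\mathbf b_2,r',q')\|&\le A_{\rm msg}\delta_1+B_{\rm msg}\delta_2+C_{\rm msg}\mathbb 1[r\ne r']+D_{\rm msg}\mathbb 1[q\ne q'],\\
\|\mathrm{AGG}(\{\!\{\mathbf a_i\}\!\})-\mathrm{AGG}(\{\!\{\mathbf b_j\}\!\})\|&\le A_{\rm agg}\textstyle\sum_{i,j}P[i,j]\,\|\mathbf a_i-\mathbf b_j\|,\\
\|\mathrm{UPD}(\mathbf a_1,\mathbf a_2)-\mathrm{UPD}(\mathbf b_1,\mathbf b_2)\|&\le A_{\rm upd}\delta_1+B_{\rm upd}\delta_2,\\
\|\mathrm{GRD}(\{\!\{\mathbf a_i\}\!\})-\mathrm{GRD}(\{\!\{\mathbf b_j\}\!\})\|&\le A_{\rm grd}\textstyle\sum_{i,j}P[i,j]\,\|\mathbf a_i-\mathbf b_j\|,\\
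|\mathrm{RD}(\mathbf a_1,\mathbf a_2,\mathbf a_3,q)-\mathrm{RD}(\mathbf b_1,\mathbf b_2,\mathbf b_3,q')|&\le A_{\rm rd}\delta_1+B_{\rm rd}\delta_2+C_{\rm rd}\delta_3+D_{\rm rd}\mathbb 1[q\ne q'].
\end{aligned}
$$

Here $\delta_i=\|\mathbf a_i-\mathbf b_i\|$, and $P$ is any plan between multisets of equal size. Blanks obey two conventions.

- **(B1)** A blank added to a neighbor multiset sends a message that leaves the value of AGG unchanged. This message may depend on the multiset, and the inequality for MSG applies to it.
- **(B2)** Adding copies of $\mathbf x^{(L)}(\bot)$ leaves the value of GRD unchanged.

The inequalities are HLW's Definition A.2. The conventions are those used in their Appendix C, which treats the padding vectors as the message and the final embedding of the blank. The theorem fails if either convention is dropped (Appendix B.1). Corollary B.1 covers models that do not satisfy them.

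**Theorem 4.4 (Lipschitz Constant of SMPNNs).** *Let $f$ be an SMPNN with $L$ layers and Lipschitz components. Then*

$$|f(S_1)-f(S_2)|\le K_w\Big(\prod_{l=1}^{L+1}\eta^{(l)}\Big)\mathrm{RTMD}(S_1,S_2),\qquad K_w=\max_{0\le k\le L}\binom Lk\Big/\omega_k,$$

*where $\omega_k=\prod_{j=0}^{k-1}w(L-j)$ and, with $\Gamma^{(l)}=B^{(l)}_{\rm upd}A^{(l)}_{\rm agg}$ for $1\le l\le L$,*

$$
\begin{aligned}
\eta^{(l)}&=\max\big(A^{(l)}_{\rm upd}+d_{\max}\Gamma^{(l)}B^{(l)}_{\rm msg},\ \Gamma^{(l)}A^{(l)}_{\rm msg},\ |\mathcal R|^2\Gamma^{(l)}C^{(l)}_{\rm msg},\ |\mathcal R|^2\Gamma^{(l)}D^{(l)}_{\rm msg},\ 1\big),\\
\eta^{(L+1)}&=\max\Big(A_{\rm rd},\ B_{\rm rd},\ C_{\rm rd}A_{\rm grd},\ \frac{|\mathcal R|^2D_{\rm rd}}{2+n}\Big).
\end{aligned}
$$

The proof is in Appendix A. The two cases of HLW's Theorem 4.5 follow by inserting the weights chosen in their proof, whose binomial ratios simplify as shown.

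| HLW's case | Their weight $w(l)$ | $\omega_k$ | $K_w$ |
|---|---|---|---|
| $\theta(l)=l-1$ | $l/(L-l+1)$ | $\binom Lk$ | $1$ |
| $\theta(l)=0$ | $l/(L-l+2)$ | $\binom Lk/(k+1)$ | $L+1$ |

Since $K_w$ does not depend on $\theta$, the first weights give the factor $1$ for $\theta(l)=0$ as well.

For $n=N$, these are exactly the published constants. HLW's proof uses minimal padding, however, and its readout step needs the denominator $2+n$ although their statement has $2+N$. Under minimal padding the printed bound is false in general (Appendix B.1), and Theorem 4.4 is the statement with that denominator corrected. The distinction disappears when $D_{\rm rd}=0$, as in HLW's instantiations of NBFNet and RED-GNN.

## 5. Generalization Bounds for Stable Subgraph Reasoning Models

This section treats HLW's two generalization statements. Theorem 4.4 does not depend on it.

### 5.1. Assumptions

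Given the subgraphs, the labels $y\in\{\pm1\}$ are independent, with $\mathbb P(y=+1)=\mu(S)$. Independence is implicit in HLW's use of the bound of Ma et al. (2021). Let $f_{\mathbf v}$ denote the SMPNN with parameters $\mathbf v$. Let $\widehat{\mathcal L}_G(f,\gamma)$ be the fraction of targets of $G$ with $yf(S)\le\gamma$, and let $\mathcal L_G(f,\gamma)$ be its expectation. For a prior $\mathcal P$ chosen independently of the labels, the expected risk discrepancy is

$$D(\mathcal P,\lambda,\gamma)=\ln\mathbb E_{\mathbf v\sim\mathcal P}\exp\Big(\lambda\big(\mathcal L_{\rm inf}(f_{\mathbf v},\gamma/2)-\mathcal L_{\rm tr}(f_{\mathbf v},\gamma)\big)\Big).$$

This difference of risks is the one estimated in HLW's Appendix D.2. Their Definition 5.2 interchanges the two graphs, which we read as a misprint (see Appendix C.2).

### 5.2. PAC-Bayesian Bound

**Theorem 5.1 (PAC-Bayesian Bound).** *Fix $\gamma,\lambda>0$ and $0<\delta<1$. Let $\mathcal C_{\mathbf w}$ be the set of $\mathbf v$ with $|f_{\mathbf v}(S)-f_{\mathbf w}(S)|<\gamma/4$ on all extracted subgraphs. With probability at least $1-\delta$, every $\mathbf w$ and every distribution $\mathcal Q$ with $\mathcal Q(\mathcal C_{\mathbf w})>1/2$ satisfy*

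$$\mathcal L_{\rm inf}(f_{\mathbf w},0)\le\widehat{\mathcal L}_{\rm tr}(f_{\mathbf w},\gamma)+\frac1\lambda\Big(2\,\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac4\delta+\frac{\lambda^2}{8|\mathcal T_{\rm tr}|}+D(\mathcal P,\lambda,\gamma/2)\Big).$$

This is HLW's Theorem 5.3 with $8|\mathcal T_{\rm tr}|$ in place of $4|\mathcal T_{\rm tr}|$. The proof in Appendix C.1 needs no intermediate theorem on stochastic classifiers.

### 5.3. Bound on the Expected Risk Discrepancy

HLW's Theorem 5.4 bounds $D$ without reference to the labels. It fails as stated, because subgraphs with nearly equal scores may carry opposite labels. The following version holds.

**Proposition 5.2 (Discrepancy Bound).** *Suppose that $f_{\mathbf v}$ is $\eta$-Lipschitz with respect to RTMD for $\mathcal P$-almost every $\mathbf v$. For any coupling $(S,S')$ of the subgraphs of a uniform inference target and a uniform training target,*

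$$D(\mathcal P,\lambda,\gamma)\le\lambda\,\mathbb E\Big[\frac{2\eta}{\gamma}\mathrm{RTMD}(S,S')+|\mu(S)-\mu(S')|\Big].$$

Appendix C.2 contains the proof and the counterexample. Greater stability still lowers the bound, but only down to the label term.

## 6. Conclusion and Future Work

The stability theorem reduces to comparing the coefficients of two polynomials: $(1+z)^L$, which describes the network, and $\sum_k\omega_kz^k$, which describes the distance. This comparison uses only that neighborhood transport is monotone, homogeneous and superadditive in its cost. Normalized transport has the same properties, so distances designed for mean aggregation are a natural next application.

## A. Proof of the Stability Theorem

Costs are compared pointwise. All polynomials have nonnegative coefficients and are compared coefficientwise. Assign a cost to each polynomial by Horner's rule:

$$H[0]=0,\qquad H[s+zp]=s\,c+W H[p]\quad(s\ge0).$$

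In particular, $H[1]=c$ and $H[zp]=WH[p]$.

**Lemma A.1 (Superadditivity).** *We have $H[\alpha p]=\alpha H[p]$ for $\alpha\ge0$, and $H[p]+H[p']\le H[p+p']$. Consequently, $p\le p'$ implies $H[p]\le H[p']$.*

*Proof.* Each value of $W\phi$ is a minimum over a fixed family of linear functions of $\phi$ with nonnegative coefficients. Hence $W$ is monotone, $W(\alpha\phi)=\alpha W\phi$, and $W\phi+W\phi'\le W(\phi+\phi')$. The first two claims follow by induction on the degree, starting from the zero polynomial. For the second, the step is

$$H[s+zp]+H[s'+zp']\le(s+s')c+W\big(H[p]+H[p']\big)\le(s+s')c+WH[p+p'].$$

The last claim holds because $H[p'-p]\ge0$. ∎

*Proof of Theorem 4.4.* Put

$$\Delta_l(a,b)=\|\mathbf x^{(l)}(a)-\mathbf x^{(l)}(b)\|,\qquad e_l=\Delta_l+\pi,$$

so that $e_0=c$.

**One layer.** Let $P$ be any plan between the padded multisets $\mathcal N(a)$ and $\mathcal N(b)$. By (B1) and the inequalities for UPD, AGG and MSG in layer $l$,

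$$
\begin{aligned}
\Delta_l(a,b)\le A_{\rm upd}\Delta_{\theta(l)}(a,b)+\Gamma\sum_{a',b'}P[a',b']\Big(&B_{\rm msg}\Delta_{l-1}(a,b)+A_{\rm msg}\Delta_{l-1}(a',b')\\
&+|\mathcal R|^2\max(C_{\rm msg},D_{\rm msg})\,\pi(a',b')\Big).
\end{aligned}
$$

The mass of $P$ is at most $d_{\max}$, so the terms evaluated at $(a,b)$ total at most $\eta^{(l)}\max_{j<l}\Delta_j(a,b)$. The remaining terms total at most $\eta^{(l)}\sum P[a',b']\,e_{l-1}(a',b')$. Adding $\pi(a,b)\le\eta^{(l)}\pi(a,b)$ and minimizing over $P$ gives

$$e_l\le\eta^{(l)}\Big(\max_{j<l}e_j+We_{l-1}\Big).\tag{1}$$

**All layers.** Let $p_l=\eta^{(1)}\cdots\eta^{(l)}(1+z)^l$, so that $1=p_0\le p_1\le\dots\le p_L$. We claim that $e_l\le H[p_l]$. This holds for $l=0$. If it holds for all $j<l$, then $e_j\le H[p_{l-1}]$ for these $j$, and (1) and Lemma A.1 give

$$e_l\le\eta^{(l)}\big(H[p_{l-1}]+H[zp_{l-1}]\big)\le H[p_l].$$

By homogeneity, Definition 4.1 says that $\mathrm{RTD}_l=H[\Omega_l]$, where $\Omega_0=1$ and $\Omega_l=1+w(l)z\,\Omega_{l-1}$. Since $\Omega_L=\sum_{k=0}^L\omega_kz^k$, the definition of $K_w$ gives $(1+z)^L\le K_w\Omega_L$. Therefore

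$$e_L\le K_w\,\eta^{(1)}\cdots\eta^{(L)}\,\mathrm{RTD}_L.\tag{2}$$

**Readout.** Let $P$ be an optimal plan in Definition 4.2. By (B2) and the inequalities for RD and GRD,

$$
\begin{aligned}
|f(S_1)-f(S_2)|&\le A_{\rm rd}\Delta_L(h_1,h_2)+B_{\rm rd}\Delta_L(t_1,t_2)+C_{\rm rd}A_{\rm grd}\sum_{a,b}P[a,b]\Delta_L(a,b)+D_{\rm rd}\mathbb 1[q_1\ne q_2]\\
&\le\eta^{(L+1)}\Big(e_L(h_1,h_2)+e_L(t_1,t_2)+\sum_{a,b}P[a,b]\,e_L(a,b)\Big).
\end{aligned}
$$

The second inequality holds because $P$ has mass $n$, so the penalties $\pi$ inside the parentheses sum to at least $(2+n)\mathbb 1[q_1\ne q_2]/|\mathcal R|^2$. Applying (2) to each term finishes the proof. ∎

## B. Padding Conventions

### B.1. Counterexamples

In these examples embeddings are scalars, $L=1$, and AGG is the sum.

**The denominator under minimal padding.** Let MSG, UPD and GRD be zero, and let RD return $\mathbb 1[q=q_1]$. Both conventions hold, $A_{\rm agg}=D_{\rm rd}=1$, and all other constants vanish. Let $S_1$ and $S_2$ each consist of two isolated entities, all with the same initial vector, and let $q_1\ne q_2$. The scores differ by $1$, and for $n=2$ the distance is $4/|\mathcal R|^2$. The Lipschitz constant is therefore at least $|\mathcal R|^2/4$. Both printed bounds are at most $2|\mathcal R|^2/(2+N)$, which is smaller once $N>6$.

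**Dropping (B1).** Let MSG be a constant $M$, let UPD return the aggregate, let GRD be zero, and let RD return the tail embedding. The five inequalities hold with $\eta^{(1)}=\eta^{(2)}=1$. However, $f(S)=M|\mathcal N_S(t)|$, while RTMD does not depend on $M$. The bound fails for large $M$ when the tails have different numbers of neighbors.

**Dropping (B2).** Let MSG be zero, let UPD be a constant $M$, let GRD be the sum, and let RD return that sum. Again $\eta^{(1)}=\eta^{(2)}=1$, but $f(S)=M|\mathcal V_S|$. The bound fails for large $M$ when the subgraphs differ in size.

### B.2. Models That Do Not Satisfy the Conventions

Call a vector *neutral* for a multiset if adding copies of it leaves the aggregate unchanged. Zero is neutral for the sum. The aggregate itself is neutral for the mean and for the coordinatewise maximum and minimum.

These four functions also satisfy the inequality of Definition 4.3 with constant $1$ for every plan. For the sum and the mean, use $\sum_i\mathbf a_i-\sum_j\mathbf b_j=\sum_{i,j}P[i,j](\mathbf a_i-\mathbf b_j)$. For the maximum, fix a coordinate and assume by symmetry that the largest of all the values is $a_{i_0}$. Then

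$$0\le a_{i_0}-\max_j b_j\le\sum_jP[i_0,j](a_{i_0}-b_j)\le\sum_{i,j}P[i,j]\,|a_i-b_j|,$$

and the triangle inequality gives the bound in norm. The minimum follows by changing signs.

**Corollary B.1.** *Assume the five inequalities of Definition 4.3, but not (B1) or (B2), and use minimal padding. Suppose that every multiset passed to AGG or GRD on $S_1$, $S_2$ or $\bot$ has a neutral vector. Let $\beta$ bound the norms of these vectors and of all messages and final embeddings. Then Theorem 4.4 holds with $C^{(l)}_{\rm msg}$ replaced by $\max(C^{(l)}_{\rm msg},2\beta)$ and $A_{\rm grd}$ replaced by $\max(1,2\beta|\mathcal R|^2)A_{\rm grd}$.*

*Proof.* Use the neutral vectors as the padding values for AGG and GRD. Only one multiset of each pair is padded, so a blank is always matched with an entry whose relation differs from $r_{\rm blank}$. The two vectors of such a pair differ by at most $2\beta$. This gives (B1) with the enlarged $C_{\rm msg}$.

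Convention (B2) was used only in the readout step. There, each pair containing a blank has a relation penalty $1/|\mathcal R|^2$ in $e_L$ that the proof did not use. With the enlarged $A_{\rm grd}$, this penalty covers the difference of at most $2\beta$. ∎

## C. Proofs of the Generalization Bounds

### C.1. Proof of Theorem 5.1

Let $m=|\mathcal T_{\rm tr}|$ and

$$Z=\mathbb E_{\mathbf v\sim\mathcal P}\exp\Big(\lambda\big(\mathcal L_{\rm inf}(f_{\mathbf v},\gamma/4)-\widehat{\mathcal L}_{\rm tr}(f_{\mathbf v},\gamma/2)\big)\Big).$$

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2/8}$ for real $s$ and any random variable $X\in[0,1]$. Applying it to the $m$ independent training losses gives $\ln\mathbb EZ\le\lambda^2/(8m)+D(\mathcal P,\lambda,\gamma/2)$. By Markov's inequality, $Z\le\mathbb EZ/\delta$ with probability at least $1-\delta$.

Every $\mathbf v\in\mathcal C_{\mathbf w}$ satisfies $\mathcal L_{\rm inf}(f_{\mathbf v},\gamma/4)\ge\mathcal L_{\rm inf}(f_{\mathbf w},0)$ and $\widehat{\mathcal L}_{\rm tr}(f_{\mathbf v},\gamma/2)\le\widehat{\mathcal L}_{\rm tr}(f_{\mathbf w},\gamma)$. Restricting the expectation in $Z$ to $\mathcal C_{\mathbf w}$ therefore gives

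$$\lambda\big(\mathcal L_{\rm inf}(f_{\mathbf w},0)-\widehat{\mathcal L}_{\rm tr}(f_{\mathbf w},\gamma)\big)\le\ln Z+\ln\frac1\alpha,\qquad\alpha=\mathcal P(\mathcal C_{\mathbf w}).$$

Put $\sigma=\mathcal Q(\mathcal C_{\mathbf w})>1/2$. KL divergence does not increase on passing to a two-set partition (Cover & Thomas, 2006), and binary entropy is at most $\ln2$. Hence

$$\mathrm{KL}(\mathcal Q\|\mathcal P)\ge\sigma\ln\frac\sigma\alpha+(1-\sigma)\ln\frac{1-\sigma}{1-\alpha}\ge\frac12\ln\frac1\alpha-\ln2.$$

Thus $\ln(1/\alpha)\le2\,\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln4$, and the theorem follows. ∎

### C.2. Proof of Proposition 5.2

The expected loss on a subgraph is

$$\ell_\gamma(S)=\mu(S)\,\mathbb 1[f(S)\le\gamma]+(1-\mu(S))\,\mathbb 1[-f(S)\le\gamma].$$

For real $s,s'$ we have $\mathbb 1[s\le\gamma/2]-\mathbb 1[s'\le\gamma]\le2|s-s'|/\gamma$. Replacing $\mu(S')$ by $\mu(S)$ changes $\ell_\gamma(S')$ by at most $|\mu(S)-\mu(S')|$. Hence

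$$\ell_{\gamma/2}(S)-\ell_\gamma(S')\le\frac2\gamma|f(S)-f(S')|+|\mu(S)-\mu(S')|.$$

Apply the Lipschitz bound, average over the coupling, and substitute into the definition of $D$. ∎

**The label term cannot be omitted.** Take $m$ targets in each graph. Let every subgraph consist of two isolated entities, all with the same initial vector. Training targets have query $q_1$ and label $+1$, and inference targets have query $q_2\ne q_1$ and label $-1$. The labels are thus determined by the subgraphs. Let $\mathcal P$ be concentrated on $f=2\gamma+\varepsilon\mathbb 1[q=q_2]$, where $0<\varepsilon<\gamma/2$.

At all margins in $[0,\gamma]$, the training risk is $0$ and the inference risk is $1$, so $D=\lambda$. Every training subgraph is at the same distance $\tau>0$ from every inference subgraph, and the Lipschitz constant is $\varepsilon/\tau$. The bound of HLW's Theorem 5.4 therefore equals $2\lambda\varepsilon/\gamma<\lambda$. Reversing all labels refutes it for the printed orientation of $D$ as well.

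With the original labels, the printed orientation gives $D=-\lambda$. This would contradict HLW's Theorem 5.3 for $\mathcal Q=\mathcal P$, $\lambda=\sqrt m$ and large $m$, which is why Section 5.1 uses the other orientation.
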